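\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Mix}{\operatorname{Mix}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{\bf Minimax-Optimal Distributed GTD:\\ Private Dual Variables and the Limit of Linear Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately $N$ agents with different behavior policies can learn a linear value function from $T$ transitions each. For identifiability we assume only that the average of their local gradient temporal-difference (GTD) losses has curvature $\lambda>0$. The TD matrix of every agent, and that of the pooled data, may be singular. With $q$ features, noise level $\sigma$ and a realizable value function, the minimax mean-square error is, up to universal constants,
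\[
\sigma^2\min\Big\{1,\ \frac{q}{\lambda NT}+\frac{q^2}{\lambda^2NT^2}\Big\}.
\]
At relative accuracy $\varepsilon$, the optimal speedup is therefore linear up to $N\asymp\varepsilon^{-2}$ and grows like $\sqrt N$ afterwards. We also find the exact order of the extra error without realizability. The rate is attained by a decentralized primal-dual algorithm with $O(q)$ memory per agent, whose dual variables are private and undamped. In contrast, any method that exactly averages all of its variables after every sample can need order $\lambda^{-2}$ samples per agent, however many agents there are.
\end{abstract}

\section{Introduction}

Our aim is to find the statistical limit of distributed gradient temporal-difference (GTD) learning \cite{sutton1,sutton2}, together with an algorithm that reaches it. Each of $N$ agents follows its own behavior policy, and the agents communicate over a sparse network to evaluate one target policy. Lee, Yoon and Hovakimyan \cite{lee} treated the on-policy problem as the minimization of a sum of local projected Bellman errors, and solved it by a primal-dual algorithm, DGTD. They left open its complexity, its off-policy extension, and whether it provably improves on consensus algorithms. These questions turn out to be connected. DGTD never averages its auxiliary GTD variables. Off-policy, these variables carry information that averaging destroys.

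Off-policy GTD with several behavior policies was studied in \cite{macua}, with averaging of both the weights and the auxiliary variables. In \cite{stankovic}, weak convergence was proved for variants with averaged and with local auxiliary variables. Finite-time bounds for distributed TD learning were given in \cite{doan} for consensus iterations and in \cite{lim} for primal-dual iterations. Much later work concerns \emph{linear speedup}, meaning that each agent needs $N$ times fewer samples. It was proved in \cite{khodadadian} for on-policy linear and off-policy tabular learning, in \cite{woo} for tabular Q-learning with collective coverage, and in \cite{mangold} for heterogeneous linear iterations that are locally stable. These speedup results do not cover a singular pooled TD matrix. For a single data distribution, invertibility of that matrix is necessary for a broad class of linear estimators \cite{perdomo}, and the recent bounds of \cite{amortila} are expressed through its inverse. The singular case was approached by regularization in \cite{na}.

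The main contribution of this paper is the minimax error of the distributed problem, up to universal constants, when only the sum of the local losses is assumed to be strongly convex (Theorem~\ref{thm:main}). Three results support it.
\begin{enumerate}
\item A restarted primal-dual algorithm attains the rate with $O(q)$ memory per agent and $O(\lambda^{-1/2}\log(1/\varepsilon))$ network averages of a $q$-vector (Proposition~\ref{prop:upper}).
\item No estimator has a better rate, even with all the data in one place (Proposition~\ref{prop:lower}). In particular, linear speedup ends at $N\asymp\varepsilon^{-2}$.
\item Private state is essential. There is a problem on which DGTD converges and the new algorithm needs $O(\log(1/\lambda))$ samples per agent, while every method that exactly averages all its variables after each sample needs order $\lambda^{-2}$ (Section~\ref{sec:examples}). This answers the comparison question of \cite{lee} in the off-policy case, for that class of consensus methods.
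\end{enumerate}

Several ideas come from elsewhere. Least-squares TD is an instrumental variable method \cite{bradtke}, and in our problem each agent contributes $q$ instruments of its own. The rate thus parallels the asymptotic theory of many weak instruments. That theory has a second-order variance term \cite{bekker}, a threshold at the square root of the number of instruments \cite{chao,mikusheva}, and estimators built from products of distinct samples \cite{angrist,laan}. Streaming and federated instrumental variable algorithms appear in \cite{chen,geetika}. What we add is a pair of matching finite-sample bounds in every dimension, with the lower bound realized by finite MDPs and the upper bound by a one-pass decentralized method. Our analysis uses the conserved energy of alternating descent-ascent \cite{bailey} and the idea of restarting averaged primal-dual iterations \cite{applegate,li}. The bound for consensus methods is an elementary instance of the approximate independence of permutation mixtures \cite{han}.

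\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\preceq$ for the semidefinite order, and $\mathbf 1$ for the all-ones vector, and we put $J:=\mathbf 1\mathbf 1^\top/N$. For a stacked vector $x=(x_1,\ldots,x_N)$, let $\|x\|_N^2:=N^{-1}\sum_i\|x_i\|^2$. The relation $x\lesssim y$ means $x\le Cy$ for a universal constant $C$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

\subsection{Graph theory}
The network enters only through an approximate averaging routine.

\begin{assumption}\label{as:mix}
For a prescribed $\nu>0$, the routine $\Mix$ maps a stacked vector $x$ to $(W\otimes I)x$. The matrix $W$ may be random, independently of the data and of the other calls. It satisfies $W\mathbf 1=\mathbf 1$, $\mathbf 1^\top W=\mathbf 1^\top$, and $\E\|(W-J)y\|^2\le\nu^2\|(I-J)y\|^2$ for all $y\in\R^N$.
\end{assumption}

Consider a connected undirected graph with Laplacian $L$, and let $\chi$ be the ratio of the largest to the smallest nonzero eigenvalue of $L$. Chebyshev gossip implements $\Mix$ with $O(\sqrt\chi\log(1/\nu))$ neighbor exchanges \cite{scaman}. Randomized gossip implements it on i.i.d.\ random networks, again at a cost logarithmic in $1/\nu$ \cite{boyd}.

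\section{Reinforcement learning overview}

Consider a finite Markov decision process (MDP) with discount factor $\gamma\in(0,1)$, a target policy $\pi$, and features $\phi(s,a)\in\R^q$. Rewards may be random, with finitely many values. A sample consists of a pair $(s,a)$ drawn from the stationary distribution of a behavior policy, the resulting reward $r$ and state $s'$, and an action $a'\sim\pi(\cdot|s')$. Linear TD methods use it through the triple
\[
(\phi,\psi,r),\qquad \phi:=\phi(s,a),\quad \psi:=\phi(s,a)-\gamma\phi(s',a').
\]
With $A:=\E[\phi\psi^\top]$ and $b:=\E[\phi r]$, the projected Bellman equation is $Aw=b$. GTD \cite{sutton1} minimizes $\|b-Aw\|^2$. GTD2 \cite{sutton2} minimizes the mean-square projected Bellman error (MSPBE), which weights the same residual by $\E[\phi\phi^\top]^{-1}$. The value function is \emph{realizable} if $Q^\pi(s,a)=\phi(s,a)^\top w$ for some $w$ and all $(s,a)$. In that case $Aw=b$ under every behavior policy, but $A$ may be singular.

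\section{Distributed reinforcement learning overview}

Agent $i$ has its own behavior policy and possibly its own reward. It receives i.i.d.\ triples, independently of the other agents. Let $\E_i$ denote expectation under its law, and define
\[
A_i:=\E_i[\phi\psi^\top],\qquad b_i:=\E_i[\phi r],\qquad C_i:=\E_i[\phi\phi^\top],
\]
\[
f(w):=\frac1N\sum_{i=1}^N\|b_i-A_iw\|^2,\qquad H:=\frac1N\sum_{i=1}^NA_i^\top A_i .
\]

\begin{assumption}\label{as:mom}
We have $H\succeq\lambda I$ for some $\lambda>0$. With $w^*$ the minimizer of $f$, for every agent $i$ and all unit vectors $x,y$,
\begin{equation}\label{eq:mom}
\E_i[(x^\top\phi)^2(y^\top\psi)^2]\le1,\qquad \E_i[(x^\top\phi)^2(r-\psi^\top w^*)^2]\le\sigma^2 .
\end{equation}
\end{assumption}

The first inequality in \eqref{eq:mom} fixes the scale of the features and implies $\|A_i\|\le1$. The second defines the noise level and implies $f(w^*)\le\sigma^2$. By Jensen's inequality, $H\succeq\bar A^\top\bar A$ for the pooled matrix $\bar A:=N^{-1}\sum_iA_i$. So $H\succ0$ is weaker than invertibility of $\bar A$, and it can hold when $\bar A=0$.

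\begin{remark}
If the reward is common and $Q^\pi$ is realizable, then $w^*$ is its weight vector and $f(w^*)=0$. If all $A_i$ coincide, as in \cite{lee}, then $w^*$ solves the projected Bellman equation of the average reward. In both cases $w^*$ also minimizes the objective $\sum_i{\rm MSPBE}_i$ of \cite{lee}. In general, that objective is obtained by replacing the first entry of the triple with $C_i^{-1/2}\phi$. Proposition~\ref{prop:upper} uses no relation between the entries of a triple, so it covers this weighting when each agent knows its $C_i$.
\end{remark}

We consider two sample budgets. With a \emph{fixed budget}, each agent has $T$ samples. With a \emph{Poisson budget}, each has an independent Poisson number of samples with mean $T$, as when samples arrive at the ticks of independent clocks. In both cases $T\ge1$.

\begin{problem}
Let $\mathcal P(H_0,\sigma,\Delta)$ be the class of instances that satisfy \eqref{eq:mom}, $H\succeq H_0$, $\|w^*\|\le\sigma$ and $f(w^*)\le\Delta^2$. Determine
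\[
\mathcal M(H_0,\sigma,\Delta):=\inf_{\hat w}\ \sup_{\mathcal P(H_0,\sigma,\Delta)}\E\|\hat w-w^*\|^2,
\]
where $\hat w$ may be any function of the samples of all agents. Attain this error by a decentralized algorithm with $O(q)$ memory per agent.
\end{problem}

\section{A minimax-optimal primal-dual algorithm}

Minimizing $f$ is equivalent to solving the saddle point problem
\[
\min_w\max_{\theta_1,\ldots,\theta_N}\ \frac1N\sum_i\Big[\theta_i^\top(b_i-A_iw)-\tfrac12\|\theta_i\|^2\Big].
\]
Algorithm~\ref{alg} keeps each $\theta_i$ private, as DGTD does, but drops the quadratic term from the dual update. Then $\theta_i$ retains every residual of the current epoch, and each new primal sample of agent $i$ is multiplied by all of them. In this way the network uses order $NT^2$ pairs of samples without storing any. The undamped iterates oscillate, and a weighted time average removes the oscillation.

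A \emph{batch of size $m$} consists either of a Poisson number of fresh samples with mean $m>0$, or of exactly $m$ fresh samples. In the second case $m$ is first rounded up to an integer.

\begin{algorithm}[h]
\caption{Undamped distributed GTD with restarts}\label{alg}
\begin{algorithmic}[1]
\State All agents start from $w_i=w_{\rm init}$.
\For{epoch $l=1,\ldots,S$}
\State Set $m=T(S^{-1}+2^{l-S})/(12K)$, $\ w_{i,0}=w_i$ and $\theta_{i,0}=0$.
\For{$k=0,\ldots,K-1$}
\State Each agent $i$ draws two batches $\mathcal B,\mathcal B'$ of size $m$ and computes
\[
\theta_{i,k+1}=\theta_{i,k}+\frac1m\sum_{\mathcal B}\phi\,(r-\psi^\top w_{i,k}),\qquad
g_{i,k}=\frac1m\sum_{\mathcal B'}\psi\,\phi^\top\theta_{i,k+1}.
\]
\State $(w_{i,k+1})_i=\Mix\big((w_{i,k}+g_{i,k})_i\big)$.
\EndFor
\State $(w_i)_i=\Mix\big((Z^{-1}\sum_{k<K}(K-k)w_{i,k})_i\big)$, where $Z=K(K+1)/2$.
\EndFor
\end{algorithmic}
\end{algorithm}

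The algorithm uses $O(q)$ memory per agent, $O(q)$ operations per sample, and $S(K+1)$ calls of $\Mix$. With Poisson batches, the number of samples of an agent is Poisson with mean at most $T/2$. With rounded batches it is at most $T/2+2KS$. Define
\[
R(H,T):=\frac{\tr H^{-1}}{NT}+\frac{q\,\tr H^{-2}}{NT^2}.
\]

\begin{proposition}[Upper bound]\label{prop:upper}
There are universal constants $c_0,c_1$ with the following property. Let Assumptions~\ref{as:mix} and~\ref{as:mom} hold, let $f(w^*)\le\Delta^2$, and suppose that
\[
K=\lceil c_0\lambda^{-1/2}\rceil,\qquad \nu=\frac1{4N^2KT},\qquad T\ge\frac{c_1Sq}{\lambda\sqrt N}.
\]
For rounded batches, suppose also that $T\ge4KS$. Then the output of every agent satisfies
\[
\E\|w_i-w^*\|^2\lesssim 8^{-S}\|w_{\rm init}-w^*\|^2+\sigma^2R(H,T)+\frac{q\Delta^2}{\lambda^2NT}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

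A term in $T^{-2}$ is often a transient of one particular algorithm. Here it is a property of the problem.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $N\ge2$, $q\ge1$ and $\gamma\in(0,1)$, and consider either budget.
\begin{enumerate}
\item[(a)] If $0\prec H_0\preceq I/100$, then $\mathcal M(H_0,\sigma,0)\gtrsim\sigma^2\min\{1,R(H_0,T)\}$. This holds already for instances with a common reward, a realizable $Q^\pi$, and matrices $C_i$ of condition number at most $4$.
\item[(b)] If $0<\lambda\le1/100$ and $0\le\Delta\le\sigma$, then $\mathcal M(\lambda I,\sigma,\Delta)\gtrsim\min\{\sigma^2,q\Delta^2/(\lambda^2NT)\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The two bounds combine into the main result.

\begin{theorem}[Minimax error of distributed GTD]\label{thm:main}
Let $N\ge2$, $q\ge1$, $0<\lambda\le1/100$ and $0\le\Delta\le\sigma$. Consider any Poisson budget $T\ge1$, or any fixed budget $T\ge24\log N$. Then
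\begin{equation}\label{eq:main}
\mathcal M(\lambda I,\sigma,\Delta)\asymp
\min\Big\{\sigma^2,\ \frac{\sigma^2q}{\lambda NT}+\frac{\sigma^2q^2}{\lambda^2NT^2}+\frac{\Delta^2q}{\lambda^2NT}\Big\}.
\end{equation}
Moreover, there is a universal $c_2$ such that, if $H_0\preceq I/100$ has smallest eigenvalue $\lambda$ and $T\ge c_2q\log(2q)/(\lambda\sqrt N)$, then
\begin{equation}\label{eq:spectral}
\mathcal M(H_0,\sigma,0)\asymp\sigma^2R(H_0,T).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Where linear speedup ends]
Let $\Delta=0$, and let $\varepsilon$ be below a small universal constant. By \eqref{eq:main}, the smallest Poisson budget that gives mean-square error $\varepsilon^2\sigma^2$ is
\[
T\asymp1+\frac q\lambda\max\Big\{\frac1{N\varepsilon^2},\ \frac1{\sqrt N\,\varepsilon}\Big\}.
\]
The two terms in the maximum cross at $N=\varepsilon^{-2}$, whatever $q$ and $\lambda$ are. Algorithm~\ref{alg} attains this budget with $S=O(\log(1/\varepsilon))$. The statement concerns the worst case over the class. Agents known to be identical can act as one agent with $NT$ samples, and they keep a linear speedup.
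\end{remark}

\section{Example: comparison with averaging consensus}\label{sec:examples}

\begin{example}\label{ex}
Let $N$ be even, $q=1$, $\phi\equiv1$, $\lambda\le1/100$ and $w^*\in\{-1,1\}$. Half of the agents have $\tau_i=1$, and the others have $\tau_i=-1$. Agent $i$ observes $(\psi,r)\in\{-1,1\}^2$ with probability
\[
\tfrac14\big[1+\tau_i\sqrt\lambda\,(\psi+w^*r)\big].
\]
Then $A_i=\tau_i\sqrt\lambda$, $b_i=A_iw^*$, $H=\lambda$ and $\sigma^2=2$. By Lemma~\ref{lem:mdp} below, these laws arise from a finite MDP whose value function is realizable with weight $w^*$.

The pooled equation is $0\cdot w=0$. If unprojected TD or GTD2 is run with exact averaging of all variables after each sample, then its mean iterate depends only on the pooled moments. The mean iterate is therefore the same for both values of $w^*$, and at every time one of them gives mean-square error at least $1$.
\end{example}

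The algorithm of \cite{lee} does not fail in this way. Without projections, and with $(Lw)_i:=\sum_jL_{ij}w_j$, its simultaneous updates are
\begin{equation}\label{eq:dgtd}
\begin{aligned}
\theta_i&\leftarrow\theta_i+\alpha_k\phi\,(r-\psi^\top w_i-\phi^\top\theta_i),&
v_i&\leftarrow v_i+\alpha_k\big((Lw)_i-v_i\big),\\
w_i&\leftarrow w_i+\alpha_k\big(\psi\phi^\top\theta_i-(Lv)_i-(L\mu)_i\big),&
\mu_i&\leftarrow\mu_i+\alpha_k(Lw)_i .
\end{aligned}
\end{equation}
The Lyapunov argument of \cite{lee} extends to this setting as follows; compare the variant with local auxiliary variables in \cite{stankovic}.

\begin{proposition}\label{prop:dgtd}
Suppose that the graph is connected, $H\succ0$, and all $C_i\succ0$. Let $\alpha_k>0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Then every $w_i$ in \eqref{eq:dgtd} converges almost surely to the minimizer of $\sum_i{\rm MSPBE}_i$. In Example~\ref{ex}, this minimizer is $w^*$.
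\end{proposition}
\begin{proof}
See Appendix~\ref{app:dgtd}.
\end{proof}

A better update rule cannot restore the speedup under full averaging. Call an algorithm \emph{$m$-memoryless} if the data arrive in $T/m$ rounds of $m$ triples per agent, and its output depends on each round only through the unordered collection of the $N$ batches. This includes every method whose agents start a round from a common state, apply a common local rule, and then average all their variables exactly. The rule may be nonlinear or randomized, and the common state may be arbitrarily large.

\begin{proposition}\label{prop:memoryless}
In Example~\ref{ex}, suppose that $\lambda^2T\,(1+N(m-1))\le1/40$. Then every $m$-memoryless algorithm has $\E(\hat w-w^*)^2\ge1/2$ for at least one value of $w^*$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:memoryless}.
\end{proof}

For $m=1$, such an algorithm needs $T>1/(40\lambda^2)$ for every $N$. With $K'=T/m$ averaging rounds, it needs
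\[
T\gtrsim\min\big\{\lambda^{-2},\ \lambda^{-1}\sqrt{K'/N}\big\}.
\]
By the proof of Theorem~\ref{thm:main}, Algorithm~\ref{alg} reaches mean-square error $1/4$ with a fixed budget $T\lesssim1/(\lambda\sqrt N)+\log N$. For $N\asymp\lambda^{-2}$ this is $O(\log(1/\lambda))$, against order $\lambda^{-2}$ for $m=1$. Proposition~\ref{prop:memoryless} does not apply to consensus methods that keep private state. The advantage comes from that state, and not from how agreement on $w$ is enforced.

\section{Conclusion}

We have determined the minimax error of distributed GTD under collective identifiability and attained it with a decentralized algorithm of linear memory. Differences between behavior policies can identify a value function that the pooled equation does not, and private dual variables extract this information at the optimal rate. The analysis assumes independent samples, and the algorithm needs a lower bound $\lambda$ and the normalization in \eqref{eq:mom}. Markovian sampling, adaptation to $\lambda$, and the optimal number of communication rounds remain open.

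\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

For a stacked iterate $(w_i)_i$, define the mean error $e:=N^{-1}\sum_iw_i-w^*$ and the disagreement $u_i:=w_i-w^*-e$. Put
\[
\Lambda:=NK^2,\qquad \mathcal E:=\E\|e\|^2+\Lambda\,\E\|u\|_N^2,\qquad
F(n):=\sigma^2R(H,n)+\frac{q\Delta^2}{\lambda^2Nn}.
\]
Since $\|u_i\|^2\le N\|u\|_N^2$, every agent satisfies $\E\|w_i-w^*\|^2\le2\mathcal E$.

\begin{lemma}\label{lem:epoch}
There are universal $c_0\ge1$ and $C$ with the following property. Suppose that $\beta:=qK/(m\sqrt N)\le1/760$ and $n:=mK\le T$. Then an epoch that starts with $\mathcal E=Y_0<\infty$ ends with $\mathcal E\le Y_0/8+CF(n)$.
\end{lemma}

\begin{proof}
Constants hidden in $\lesssim$ do not depend on $c_0$ in this proof. We have $\lambda I\preceq H\preceq I$ and $c_0^2\le\lambda K^2\le4c_0^2$.

\emph{Step 1: error dynamics.}
Give the stacked vectors the inner product of $\|\cdot\|_N$. Define $\mathcal Ax:=(A_ix)_i$ for $x\in\R^q$, so that $\mathcal A^*\theta=N^{-1}\sum_iA_i^\top\theta_i$ and $\mathcal A^*\mathcal A=H$. Define $\mathcal Du:=(A_iu_i)_i$, which has norm at most $1$. The operator $B:=H^{-1/2}\mathcal A^*$ satisfies $BB^*=I$, and $\Pi:=B^*B$ is the orthogonal projection onto the range of $\mathcal A$. The residual $\rho:=(b_i-A_iw^*)_i$ satisfies $B\rho=0$ and $\|\rho\|_N\le\Delta$.

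Let $\xi_{i,k}$ be the increment of $\theta_i$ minus its conditional mean. Let $\zeta_k:=N^{-1}\sum_i(g_{i,k}-A_i^\top\theta_{i,k+1})$ and $y_k:=B\theta_k$. Since $\Mix$ preserves the mean,
\begin{align}
\theta_{k+1}&=\theta_k+\rho-\mathcal Ae_k+\xi_k-\mathcal Du_k,\label{eq:theta}\\
y_{k+1}&=y_k-H^{1/2}e_k+B(\xi_k-\mathcal Du_k),\qquad e_{k+1}=e_k+H^{1/2}y_{k+1}+\zeta_k.\label{eq:ey}
\end{align}
The sequence $\xi_0,\zeta_0,\xi_1,\zeta_1,\ldots$ consists of martingale differences. Within each term, the contributions of different agents are conditionally independent.

Write $X_k:=(e_k,y_k)$. Let $E_X$, $E_u$ and $E_\theta$ be the maxima over $0\le k\le K$ of $\E\|X_k\|^2$, $\E\|u_k\|_N^2$ and $\E\|\theta_k\|_N^2$. They are finite by \eqref{eq:mom} and induction on $k$. Set
\[
Y:=E_X+\Lambda E_u,\qquad \kappa:=4(\sigma^2+Y),\qquad v:=\frac{K(\kappa+E_\theta)}{Nm}.
\]

\emph{Step 2: noise.}
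For either kind of batch, $m^{-1}\sum_{\mathcal B}U$ has mean $\E U$ and covariance at most $\E[UU^\top]/m$. Hence \eqref{eq:mom} gives
\[
\E[\xi_{i,k}\xi_{i,k}^\top]\preceq\frac{2\sigma^2+2\E\|w_{i,k}-w^*\|^2}{m}I\preceq\frac\kappa mI .
\]
Likewise, the conditional covariance of $g_{i,k}$ is at most $\|\theta_{i,k+1}\|^2I/m$. Summing over the agents yields
\begin{equation}\label{eq:noise}
\E\|\xi_k\|_N^2\le\frac{q\kappa}m,\qquad
\E[(B\xi_k)(B\xi_k)^\top]\preceq\frac\kappa{Nm}I,\qquad
\E[\zeta_k\zeta_k^\top]\preceq\frac{E_\theta}{Nm}I .
\end{equation}

\emph{Step 3: disagreement.}
Since $q/m\le\sqrt N$, we have $\E\|g_k\|_N^2\le(1+q/m)E_\theta\le2NE_\theta$. Assumption~\ref{as:mix} and $\nu\le1/2$ give $\E\|u_{k+1}\|_N^2\le E_u/2+4\nu^2NE_\theta$. Thus $E_u\le\E\|u_0\|_N^2+8\nu^2NE_\theta$. By the choice of $\nu$ and $mK\le T$, we have $8\Lambda\nu^2NE_\theta\le E_\theta/(NT)\le v/K^2$. Therefore
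\begin{equation}\label{eq:dis}
\Lambda E_u\le\Lambda\,\E\|u_0\|_N^2+v/K^2 .
\end{equation}

\emph{Step 4: energy.}
Let $G(e,y):=(e+H^{1/2}y',\,y')$, where $y'=y-H^{1/2}e$. Direct substitution shows that $G$ preserves
\[
\|e\|^2+\|y\|^2-e^\top H^{1/2}y .
\]
This form lies between $\frac12$ and $\frac32$ times $\|e\|^2+\|y\|^2$. Hence $\|G^k\|^2\le3$ for all $k\ge0$. By \eqref{eq:ey}, $X_k=D_k+M_k$, where
\begin{align*}
D_k&:=G^k(e_0,0)-\sum_{j<k}G^{k-j}(0,B\mathcal Du_j),\\
M_k&:=\sum_{j<k}\big[G^{k-j}(0,B\xi_j)+G^{k-j-1}(\zeta_j,0)\big].
\end{align*}
Superscripts $e$ and $y$ will denote the two components. In an eigenbasis of $H$, the map $G$ splits into $2\times2$ blocks. Orthogonality of martingale differences and \eqref{eq:noise} therefore give, for each unit eigenvector $x$ of $H$ and $k\le K$,
\begin{equation}\label{eq:M}
\E\big[(x^\top M_k^e)^2+(x^\top M_k^y)^2\big]\le3v .
\end{equation}
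By \eqref{eq:dis},
\begin{equation}\label{eq:D}
\E\|D_k\|^2\le6\big(\E\|e_0\|^2+K^2E_u\big)\le6(Y_0+v).
\end{equation}
So $E_X\le12(Y_0+v)+6qv$. Adding \eqref{eq:dis} gives
\begin{equation}\label{eq:Y}
Y\le13Y_0+19qv .
\end{equation}

\emph{Step 5: closing the loop.}
We have $\|\Pi\theta_k\|_N=\|y_k\|$. By \eqref{eq:theta},
\[
(I-\Pi)\theta_k=k\rho+(I-\Pi)\sum_{j<k}(\xi_j-\mathcal Du_j).
\]
Hence $E_\theta\le E_X+3(K^2\Delta^2+Kq\kappa/m+K^2E_u)$. Since $E_X+3K^2E_u\le\kappa$, it follows that
\begin{equation}\label{eq:v}
v\le\frac{2K\kappa}{Nm}+\frac{3qK^2\kappa}{Nm^2}+\frac{3K^3\Delta^2}{Nm}.
\end{equation}
With $\Gamma:=qK^3\Delta^2/(Nm)$, this implies $qv\le5\beta\kappa+3\Gamma$. Substituting into \eqref{eq:Y} gives $Y\le13Y_0+380\beta(\sigma^2+Y)+57\Gamma$. As $380\beta\le1/2$, we conclude that
\begin{equation}\label{eq:kappa}
\kappa\lesssim\sigma^2+Y_0+\Gamma .
\end{equation}

\emph{Step 6: the weighted average.}
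The mean error of the output is $\hat e=Z^{-1}\sum_{k<K}(K-k)e_k$. Sum the first recursion in \eqref{eq:ey}, using $y_0=0$, and then sum the second. This gives the identity
\begin{align*}
\hat e={}&(ZH)^{-1}(e_0-D_K^e)+(ZH)^{-1}\Big(\sum_{k<K}\zeta_k-M_K^e\Big)\\
&+H^{-1/2}\sum_{k<K}\frac{K-k}ZB\xi_k-H^{-1/2}\sum_{k<K}\frac{K-k}ZB\mathcal Du_k .
\end{align*}
Put $V:=Y_0/(\lambda K^2)+v\tr H^{-2}/K^4$, and note that $Z\ge K^2/2$. The mean squares of the four terms are bounded as follows.
\begin{itemize}
\item The first is $\lesssim V$ by \eqref{eq:D}.
\item The second is $\lesssim V$ by \eqref{eq:noise} and \eqref{eq:M}, applied to each eigenvector.
\item The third is at most $2\kappa\tr H^{-1}/(Nn)$ by \eqref{eq:noise}, because the squared weights sum to at most $2/K$.
\item The fourth is at most $\|H^{-1}\|E_u\le V$, by \eqref{eq:dis} and $\|H^{-1}\|\le\tr H^{-2}$.
\end{itemize}
After the last call of $\Mix$, the disagreement contributes at most $\nu^2\Lambda E_u\le V$ to $\mathcal E$, since $\nu\le1/K$. Now use \eqref{eq:v} and $\tr H^{-2}\le K^2\tr H^{-1}$. The output satisfies
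\[
\mathcal E\lesssim\frac{Y_0}{\lambda K^2}+\kappa R(H,n)+\frac{q\Delta^2}{\lambda^2Nn}.
\]
Finally,
\[
R(H,n)\le\frac\beta{\lambda K^2}+\frac{\beta^2}{(\lambda K^2)^2}\le\frac1{\lambda K^2},
\qquad \frac\Gamma{\lambda K^2}=\lambda K^2\,\frac{q\Delta^2}{\lambda^2Nn}.
\]
Together with \eqref{eq:kappa}, these give $\mathcal E\lesssim Y_0/c_0^2+c_0^2F(n)$. Choose $c_0$ large enough.
\end{proof}

For $c_1$ large enough, every epoch satisfies the hypotheses of Lemma~\ref{lem:epoch}, because $m\ge T/(12KS)$ and $K^2\le4c_0^2/\lambda$. In epoch $l$ we have $n\ge2^{l-S}T/12$, so $F(n)\le144\cdot4^{S-l}F(T)$. Iterating the lemma gives
\[
\mathcal E\le8^{-S}\|w_{\rm init}-w^*\|^2+144\,CF(T)\sum_{l=1}^S2^{l-S}.
\]
The sum is at most $2$, which proves the proposition.\qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We first show that it suffices to specify the laws of the triples.

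\begin{lemma}\label{lem:mdp}
Let $P_1,\ldots,P_N$ be finitely supported laws of $(\phi,\psi,r)$, let $w\in\R^q$, and let $\gamma\in(0,1)$. There is a finite MDP, with a target policy and $N$ behavior policies, in which the triples along the trajectory of agent $i$ are i.i.d.\ with law $P_i$. If the $\phi$-marginals have a common support and $\E_i[r-\psi^\top w\,|\,\phi]=0$ for all $i$, then $Q^\pi=\phi^\top w$.
\end{lemma}

\begin{proof}
States are pairs $(x,y)$. Here $x$ ranges over the possible values of $\phi$, and $y$ over $0$ and the possible values of $(\phi-\psi)/\gamma$. The actions are $0,1,\ldots,N$. The feature of action $0$ is $y$, and that of every other action is $x$. The target policy always plays $0$, and agent $i$ always plays $i$.

Action $0$ keeps the state and pays $(1-\gamma)y^\top w$, so $Q^\pi((x,y),0)=y^\top w$. Action $i$ draws $(\psi,r)$ from $P_i(\cdot\,|\,\phi=x)$, pays $r$, and moves to $(x',(x-\psi)/\gamma)$, where $x'$ is a fresh draw from the $\phi$-marginal of $P_i$. If $x$ is outside the support of that marginal, define the action arbitrarily. Agent $i$ starts at $(x,0)$ with $x$ drawn from the same marginal. Its triples are then i.i.d.\ with law $P_i$. Under the additional hypotheses,
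\[
Q^\pi((x,y),i)=\E_i[r+(x-\psi)^\top w\,|\,\phi=x]=x^\top w.\qedhere
\]
\end{proof}

We prove the bounds for all sample counts $n_i$ that are independent of the instance and of the samples and satisfy $\E n_i\le2T$ and $\E n_i^2\le5T^2$. This covers both budgets, even with one extra sample. In Lemma~\ref{lem:mdp}, $n$ steps of a raw trajectory are a function of $n+1$ triples. The bounds therefore also hold for estimators that see those trajectories.

By scaling the rewards, we may take $\sigma=1$. Split the agents into two groups, each of size at least $N/3$.

\subsection{Proof of (a)}

\emph{The instances.}
After rotating the features, $H_0={\rm diag}(\lambda_1,\ldots,\lambda_q)$. Put $a_j:=10\sqrt{\lambda_j}\le1$. Split the coordinates into sets $I_1,I_2$ of size at most $\lceil q/2\rceil$. An agent $i$ in group $g$ is assigned orthonormal vectors $v_{ij}\in\R^q$, $j\in I_g$. For $\|w\|\le1$, its triple is generated as follows. Draw $(\psi,r)$ uniformly from the sphere of radius $\sqrt{q+1}$ in $\R^{q+1}$, draw $z\sim\mathcal N(0,I_q)$ independently, and set
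\[
\eta:=\psi+wr,\qquad \phi:=\frac15\Big(\sum_{j\in I_g}a_j\eta_jv_{ij}+z\Big).
\]
Reflect $(\psi,r)$ in the hyperplane orthogonal to $(-w,1)$. This preserves its law, fixes $\eta$, and changes the sign of $r-\psi^\top w$. Hence $\E_i[r-\psi^\top w\,|\,\phi]=0$.

Since $\E[\eta\psi^\top]=I$, column $j$ of $A_i$ is $a_jv_{ij}/5$ for $j\in I_g$ and zero otherwise. So $H\succeq\frac43H_0$, $w^*=w$ and $f(w^*)=0$. Since $\E[\eta\eta^\top]\preceq2I$, we have $I/25\preceq C_i\preceq3I/25$. The fourth moment of any linear form in $(\psi,r,z)$ is at most three times its squared variance. By Cauchy--Schwarz, the two expectations in \eqref{eq:mom} are at most $9/25$ and $18/25$.

To make these laws finite, round $(\psi,r)$ to a finite grid by independent unbiased randomized rounding, and round $\phi$ to the nearest point of a finite grid. The conditional mean identity is preserved, and every grid value of $\phi$ has positive probability for every agent. As the grids become finer and larger, the rounding errors tend to zero in $L^4$, uniformly in $w$ and $(v_{ij})$. For suitable fixed grids, Lemma~\ref{lem:mdp} therefore gives instances of $\mathcal P(H_0,1,0)$ with all the stated properties. The rounding does not depend on the parameters, so it suffices to bound the risk for the unrounded data.

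\emph{The prior.}
Put
\[
R_j:=\frac1{NT\lambda_j}+\frac q{NT^2\lambda_j^2},\qquad R:=\sum_jR_j=R(H_0,T),\qquad \delta_j^2:=\frac{R_j}{\max\{1,R\}}.
\]
Let the frames $(v_{ij})_j$ be independent and uniformly distributed. Independently, let the $w_j$ be independent with densities $\delta_j^{-1}\cos^2(\pi w_j/(2\delta_j))$ on $[-\delta_j,\delta_j]$. Then $\|w\|\le1$. For this prior, the van Trees inequality \cite{gill} states that
\begin{equation}\label{eq:vt}
\E(\hat w_j-w_j)^2\ge\big(\mathcal I_j+\pi^2/\delta_j^2\big)^{-1},
\end{equation}
where $\mathcal I_j$ is the prior mean of the Fisher information about $w_j$ in the observations.

\emph{The information.}
Fix $j\in I_g$. Reveal the sample counts, and all $w_l$ and $v_{il}$ with $l\ne j$. The other group carries no information about $w_j$. For an agent $i$ in group $g$, the vector $v_{ij}$ is now uniform on the unit sphere of a known subspace of dimension $p=q-|I_g|+1\ge q/2$. Represent it as
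\[
v_{ij}=p^{-1/2}\sum_{k=1}^p\tau_ko_k,
\]
where $(o_k)$ is a uniformly random orthonormal basis of the subspace and the $\tau_k$ are independent uniform signs. Reveal this basis too. Everything revealed is independent of $w_j$ and of the signs.

Suppose that the agent has $n$ samples, and collect their values of $r$ and $\eta_j$ in vectors $\mathbf r,\boldsymbol\eta\in\R^n$. The law of the pairs $(\psi,r)$ does not involve $w_j$. Given these pairs, the components of $\phi$ along the revealed $v_{il}$ are independent of the other components, and their law does not involve $w_j$ either. What remains is, for each $k\le p$, the vector $x\in\R^n$ of the values of $5o_k^\top\phi$. These $p$ vectors are conditionally independent, each with law
\[
\tfrac12\mathcal N(\mu,I_n)+\tfrac12\mathcal N(-\mu,I_n),\qquad
\mu:=\frac{a_j\boldsymbol\eta}{\sqrt p},\qquad h:=\frac{\partial\mu}{\partial w_j}=\frac{a_j\mathbf r}{\sqrt p}.
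\]
The information in one such vector is at most $\|h\|^2$, its value when the sign is revealed. Its score is $h^\top x\tanh(\mu^\top x)-h^\top\mu$, whose variance is at most $\E[(h^\top x)^2(\mu^\top x)^2]$. If $\|\mu\|\le1$, the projection of $x$ on any unit vector has fourth moment at most $10$, so this variance is at most $10\|h\|^2\|\mu\|^2$. If $\|\mu\|>1$, the same bound follows from the first one. The information is thus always at most
\[
\min\{\|h\|^2,\ 10\|h\|^2\|\mu\|^2\}.
\]
Now $\E\|\mathbf r\|^2=n$ and $\E[\|\mathbf r\|^2\|\boldsymbol\eta\|^2]\le6n^2$. Summing over $k$ and over the agents gives
\[
\mathcal I_j\le N\min\Big\{2Ta_j^2,\ \frac{300\,T^2a_j^4}p\Big\}
\lesssim\min\Big\{NT\lambda_j,\ \frac{NT^2\lambda_j^2}q\Big\}\le\frac2{R_j}.
\]
Since $\delta_j^2\le R_j$, \eqref{eq:vt} yields $\E(\hat w_j-w_j)^2\gtrsim\delta_j^2$. Finally, $\sum_j\delta_j^2=\min\{1,R\}$.\qed

\subsection{Proof of (b)}

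We may assume $\Delta>0$. If $q/(NT)>\lambda$, part (a) already gives a constant lower bound. So assume $q/(NT)\le\lambda$. Let $p_1,p_2\in[1/3,2/3]$ be the fractions of agents in the two groups, and let
\[
h\in\{-\delta,\delta\}^q,\qquad \delta^2:=\min\Big\{\frac1{16NT},\ \frac{\lambda^2}{q\Delta^2}\Big\}.
\]
In group $1$, let $\psi$ be uniform on $\{-1,1\}^q$, $\phi=\sqrt{\lambda/p_1}\,\psi$ and $r=0$. In group $2$, let $\psi\in\{-1,1\}^q$ have independent coordinates and mean $h$, let $\phi$ be a fixed vector of length $1/4$, and let $r=\Delta$. Then
\[
H=\lambda I+\frac{p_2}{16}hh^\top,\qquad w^*=\omega h,\qquad \omega:=\frac{p_2\Delta}{16\lambda+p_2q\delta^2}.
\]
Since $q\delta^2\le\lambda$, we have $\Delta/(51\lambda)\le\omega\le\Delta/(16\lambda)$. Hence $\|w^*\|\le1/16$. Also $f(w^*)\le f(0)\le\Delta^2$. The expectations in \eqref{eq:mom} are at most $9\lambda$ in group $1$ and at most $1/4$ in group $2$. By Lemma~\ref{lem:mdp}, these laws define instances of $\mathcal P(\lambda I,1,\Delta)$.

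Changing one sign of $h$ changes the law of the data by a Kullback--Leibler divergence of at most
\[
2NT\,\delta\log\frac{1+\delta}{1-\delta}\le6NT\delta^2\le\frac38 .
\]
By Pinsker's inequality, the total variation distance is below $1/2$. Under the uniform prior on $h$, every estimator therefore gets each sign of $w^*$ wrong with probability at least $1/4$. Its risk is at least $q\omega^2\delta^2/4\gtrsim\min\{1,q\Delta^2/(\lambda^2NT)\}$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $x:=\lambda T\sqrt N/q$. The lower bound in \eqref{eq:main} follows from the two parts of Proposition~\ref{prop:lower}, since the class grows with $\Delta$. The lower bound in \eqref{eq:spectral} follows from part (a), since $R(H_0,T)\le x^{-1}+x^{-2}\le1$ when $c_2$ is large.

For the upper bounds, first consider a Poisson budget. Independent thinning splits the samples into the Poisson batches of Algorithm~\ref{alg}, which we start at $w_{\rm init}=0$. The zero estimator has error at most $\sigma^2$, and $R(\lambda I,T)\ge x^{-2}$. This proves \eqref{eq:main} when $x$ is bounded by a universal constant. For larger $x$, take $S=\lceil\log_8x^2\rceil$. Then $c_1S\le x$ and $8^{-S}\le R(\lambda I,T)$. Proposition~\ref{prop:upper}, or the zero estimator if its bound is smaller, gives \eqref{eq:main}.

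For \eqref{eq:spectral}, we have $R(H_0,T)\ge1/(qx^2)$. Take $S=\lceil\log_8(qx^2)\rceil$, which satisfies $c_1S\le x$ whenever $x\ge c_2\log(2q)$ and $c_2$ is large. The ordered eigenvalues of $H$ dominate those of $H_0$, so $R(H,T)\le R(H_0,T)$. Proposition~\ref{prop:upper} gives the claim.

With a fixed budget, draw Poisson batch sizes, and output zero if some agent would need more than $T$ samples. A Poisson variable of mean at most $T/2$ exceeds $T$ with probability at most $(e/4)^{T/2}\le e^{-T/6}$. For $T\ge24\log N$, the extra error is therefore at most
\[
\sigma^2Ne^{-T/6}\le\frac{\sigma^2e^{-T/12}}N\lesssim\frac{\sigma^2}{NT}.
\]
This is absorbed by the bounds already obtained.\qed

\section{Proof of Proposition~\ref{prop:dgtd}}\label{app:dgtd}

The sum $\sum_i\mu_i$ is conserved and does not affect the other variables, so we take it to be zero. Since $H\succ0$, the function $\sum_i{\rm MSPBE}_i$ has a unique minimizer $w^\circ$. Put $\theta_i^\circ:=C_i^{-1}(b_i-A_iw^\circ)$. Then $\sum_iA_i^\top\theta_i^\circ=0$, so the equations $(L\mu^\circ)_i=A_i^\top\theta_i^\circ$ have a unique solution with zero sum. Together with $v=0$ and $w_i=w^\circ$, this is an equilibrium of the mean ODE.

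Let tildes denote deviations from it. Along the ODE, half the squared norm of the deviation has derivative
\[
-\sum_i\big(\tilde\theta_i^\top C_i\tilde\theta_i+\|v_i\|^2\big).
\]
On a trajectory where this vanishes identically, $A_i\tilde w_i=0$ for all $i$ and $L\tilde w=0$. The $\tilde w_i$ are then equal and lie in the kernel of $H$, so they are zero. It follows that $L\tilde\mu=0$, and hence $\tilde\mu=0$. By LaSalle's principle, the matrix of the ODE is Hurwitz on the subspace $\sum_i\mu_i=0$.

The noise in \eqref{eq:dgtd} is a martingale difference, and its conditional second moment grows at most quadratically in the iterate. For such noise, a Hurwitz affine mean field and the stated step sizes, the iterates converge almost surely to the equilibrium \cite[Theorems~2.1 and~2.2]{borkar}.\qed

\section{Proof of Proposition~\ref{prop:memoryless}}\label{app:memoryless}

The law of the unordered collection is unchanged if the signs $(\tau_i)$ are permuted uniformly and independently in each round. We may give the algorithm the list of batches after this permutation. Let $P_0$ be the law under which all pairs $(\psi,r)$ are independent and uniform. The likelihood ratio of one round with respect to $P_0$ is
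\[
\mathcal L=\E_\tau\prod_{i=1}^N\prod_{t=1}^m\big[1+\tau_i\sqrt\lambda\,(\psi_{it}+w^*r_{it})\big].
\]
Put $\varrho:=2\lambda$, and define $\alpha,\beta$ by $\alpha\pm\beta=(1\pm\varrho)^m$. With $\tau'$ an independent copy of $\tau$,
\[
\E_0\mathcal L^2=\E_{\tau,\tau'}\prod_i(\alpha+\beta\tau_i\tau_i')
=\sum_{k=0}^N\binom Nk\big(\E[\tau_1\cdots\tau_k]\big)^2\alpha^{N-k}\beta^k .
\]
Compare coefficients in $\prod_i(1+\tau_iz)=(1-z^2)^{N/2}$. The terms with odd $k$ vanish. For $k=2l$, the coefficient of $\alpha^{N-k}\beta^k$ is $\binom{N/2}l^2/\binom N{2l}$, which is at most $1$ by Vandermonde's identity. Hence
\[
\E_0\mathcal L^2\le\frac{\alpha^N}{1-\beta^2/\alpha^2}=\frac{\alpha^{N+2}}{(1-\varrho^2)^m}.
\]
We have $\alpha=\sum_l\binom m{2l}\varrho^{2l}\le\exp(m(m-1)\varrho^2/2)$ and $-\log(1-\varrho^2)\le2\varrho^2$. Over $T/m$ independent rounds, the chi-square divergence $D$ from $P_0$ thus satisfies
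\[
\log(1+D)\le T\varrho^2\Big(\frac{(N+2)(m-1)}2+2\Big)\le8\lambda^2T\big(1+N(m-1)\big)\le\frac15 .
\]
So $D\le1/4$, and each of the two data laws is within total variation $\sqrt D/2\le1/4$ of $P_0$. They are within $1/2$ of each other. Since $(\hat w-1)^2+(\hat w+1)^2\ge2$ pointwise, the two risks sum to at least $1$.\qed

\end{document}
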